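# Inverse Privacy Accounting: What a Composition Plot Reveals About a Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy accountant turns the guarantee of one run of a mechanism into a guarantee for $m$ runs. Its output is usually shown by fixing one of $\varepsilon$ and $\delta$ and plotting the other against $m$. This paper asks the inverse question: how much does such a plot determine? For symmetric trade-off functions and fixed $\varepsilon$, we show that the plot is a moment sequence and draw two conclusions. First, the first $n$ points determine the $m$-th to within $2\exp(\varepsilon/2-n^2/2m)$. The exponent is optimal for every $\varepsilon>0$, and advanced composition is, up to a constant factor in $\delta$, the case in which those $n$ points vanish. Second, two plots determine the trade-off function with no further assumption, and one plot at any $\varepsilon>0$ suffices when the Rényi divergences are finite. The proof recovers all Edgeworth coefficients of the tilted privacy loss even when Cramér's condition fails. One plot is not enough in general: for every $0\le\varepsilon<\log 3$ we construct two different guarantees with the same plot. Under Cramér's condition, we also treat the asymmetric pairs of NoisySGD and plots at fixed $\delta$.

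*Keywords:* Differential Privacy, $f$-Differential Privacy, Privacy Accounting, Edgeworth Expansion, Inverse Problems

## 1 Introduction

Differential privacy (DP) [7] is preserved under repeated access to a dataset, at a cost that grows with the number of accesses. In the $f$-DP framework [6], one run of a mechanism is described by a trade-off function $f$, and $m$ runs by its tensor power $f^{\otimes m}$. Privacy accounting is the task of computing from $f$ the smallest number $\delta_m(\varepsilon)$ for which $m$ runs are guaranteed to be $(\varepsilon,\delta_m(\varepsilon))$-DP.

Many methods address this task, among them the moments accountant [1], numerical convolution [9], the saddle-point accountant [2], and the Edgeworth Accountant of Wang, Gao, Zhang, Shen, Su and Wu [19]. Their results are commonly reported along a single curve through the table $(m,\varepsilon)\mapsto\delta_m(\varepsilon)$. For instance, each experiment in Section 5 of [19] holds one privacy parameter fixed and plots the other against $m$. We call such a curve a *composition plot*.

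A single entry of the table says little about the mechanism [11], whereas the entries with $m=1$ are equivalent to $f$. To our knowledge, the information in a composition plot has not been studied. We ask: **does the beginning of a plot determine its continuation, and does the whole plot determine $f$?**

The Edgeworth Accountant suggests a positive answer to the second question. It expands $\delta_m(\varepsilon)$ in terms of the cumulants of the privacy-loss log-likelihood ratios (PLLRs), and successive cumulants come with successive powers of $m^{-1/2}$. One may therefore try to read them off one at a time. The obstacle is that expansions of all orders require Cramér's condition, which fails for randomized response and for every other discrete mechanism. We remove this obstacle by working with the measure whose moments form the plot.

Section 2 sets up the problem, and Section 3 derives the moment representation. Section 4 contains the main theorems. Section 5 gives counterexamples that explain their hypotheses, and Section 6 lists what remains open. Proofs are in the appendices.

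### 1.1 Motivating applications

**Validating an approximation.** A surrogate guarantee, such as Gaussian DP, is often judged by how well it tracks the true composition plot. One would like to know whether agreement on a plot certifies anything at privacy parameters that were not plotted.

**Repeated analytics.** Suppose that a fixed battery of tasks is run on the same users every day and that only the cumulative $\delta$ at an agreed $\varepsilon$ is recorded. One would like to know how far the record constrains future entries, and whether it identifies the daily guarantee. If the tasks are pure DP with incommensurable parameters, the PLLRs are not lattice variables, and they also violate Cramér's condition.

### 1.2 Related work

**Composition theorems.** For symmetric $f$, the condition $\delta_n(\varepsilon)=0$ means $(\varepsilon/n,0)$-DP. The advanced and optimal composition theorems [8, 10] then show that $\delta_m(\varepsilon)$ stays small for $m\ll n^2$. We extend this from plots that begin with $n$ zeros to plots that begin with any $n$ values. The Chebyshev approximation of monomials that we use is due to Newman and Rivlin [15], in the random walk form of Carne [4].

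**Transform formulas.** The function $\psi_f$ below is the classical Hellinger transform [18]. Transform formulas for $\delta_m(\varepsilon)$ appear in [2, 22], and a similar device is used for symmetric densities in coding theory [17]. Proposition 3.2 is a variant of these formulas.

**Recovering a random walk.** The closest uniqueness theorem is due to Kwaśnicki [12], who proved a conjecture of Chaumont and Doney [5]: a finite measure that charges $(0,\infty)$ is determined by the restrictions of its convolution powers to $(0,\infty)$. In our setting this requires the plots at *all* $\varepsilon>0$. We need only one or two plots, assuming symmetry or Cramér's condition. Section 5 shows that some such assumption is necessary.

**Other antecedents.** Recovering an even function from the sizes of its level sets goes back to Abel's problem in mechanics [13, §12]. Our counterexamples are in the spirit of Letac's maps preserving the Cauchy law [14].

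Table 1 compares the results.

| Known values of $\delta_m(\varepsilon)$ | Hypothesis | Determined | Source |
|---|---|---|---|
| one $\varepsilon$, $m\le n$, all zero | symmetric | plot for $m\ll n^2$, approximately | [8, 10] |
| one $\varepsilon$, $m\le n$, arbitrary | symmetric | plot for $m\ll n^2$, approximately | **Theorem 4.1** |
| all $\varepsilon>0$, all $m$ | PLLR charges $(0,\infty)$ | $f$ | [12] |
| two $\varepsilon$, all $m$ | symmetric | $f$ | **Theorem 4.3(a)** |
| one $\varepsilon>0$, all $m$ | symmetric, light tails | $f$ | **Theorem 4.3(b)** |
| two $\varepsilon$, infinitely many $m$ | finite PLLRs, Cramér | $f$ | **Theorem 4.7(a)** |

*Table 1: What parts of the composition table determine.*

### 1.3 Our contributions

**A sharp extrapolation law.** A universal linear formula continues the first $n$ points of a symmetric plot to $m\ll n^2$. For $\varepsilon>0$, no rule can go further.

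**Identification without regularity.** Two plots determine every symmetric trade-off function. By compactness, approximate agreement on two plots then forces approximate agreement at other values of $\varepsilon$, uniformly over mechanisms and over $m$.

**The reach of a single plot.** One plot at $\varepsilon>0$ identifies each light-tailed symmetric guarantee among all symmetric trade-off functions. This statement fails at $\varepsilon=0$, without the tail condition, and without symmetry.

## 2 Preliminaries and Problem Setup

For distributions $P$ and $Q$, the trade-off function $T(P,Q)$ maps $\alpha$ to the least type-II error among tests of $P$ against $Q$ at level $\alpha$. A mechanism is $f$-DP if its trade-off function on every pair of neighboring datasets is at least $f$.

For $f=T(P,Q)$, put $f^{\otimes m}=T(P^m,Q^m)$ and $f^{-1}=T(Q,P)$. We call $f$ *symmetric* if $f=f^{-1}$. The trade-off function of $(a,b)$-DP is denoted by $f_{a,b}$, so that $f_{a,0}$ is randomized response and $\mathrm{Id}=f_{0,0}=f^{\otimes 0}$. We use two facts from [6].

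**Fact 1 (Duality).** The function $f=T(P,Q)$ and the function
$$\varepsilon\mapsto\sup_E\{Q(E)-e^\varepsilon P(E)\}=1+f^*(-e^\varepsilon),\qquad \varepsilon\in\mathbb R,$$
determine each other. Here $f^*$ is the convex conjugate.

**Fact 2 (Composition and symmetry).** The composition of $m$ mechanisms that are $f$-DP is $f^{\otimes m}$-DP, and this cannot be improved in general. Under a symmetric neighboring relation, the strongest $f$-DP guarantee of a mechanism is symmetric.

**Definition 2.1.** Let
$$\delta^f_m(\varepsilon)=1+(f^{\otimes m})^*(-e^\varepsilon),\qquad \varepsilon_m^f(\delta)=\inf\{\varepsilon\ge0:\delta_m^f(\varepsilon)\le\delta\}.$$
The *plot of $f$ at $\varepsilon$* is the sequence $(\delta_m^f(\varepsilon))_{m\ge1}$. We say that $f$ and $g$ *share the plot at $\varepsilon$* if $\delta_m^f(\varepsilon)=\delta_m^g(\varepsilon)$ for all sufficiently large $m$.

Throughout, plots consist of these exact values, rather than an accountant's estimates of them.

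## 3 Composition Plots as Moment Sequences

Let $f=T(P,Q)$, where $P$ and $Q$ have densities $p$ and $q$. The PLLRs $X$ and $Y$ of [19] are the variable $\log(q/p)$ under $P$ and under $Q$. We work with the measure halfway between their laws.

**Definition 3.1.** The *midpoint measure* of $f$ and its transform are
$$\nu_f(B)=\int\sqrt{pq}\;\mathbf 1\{\log(q/p)\in B\},\qquad \psi_f(t)=\int_{\mathbb R}e^{itx}\,\nu_f(dx).$$
We call $f$ *light-tailed* if $\int e^{ux}\nu_f(dx)<\infty$ for all real $u$.

On $\mathbb R$, the laws of $X$ and $Y$ are $e^{-x/2}\nu_f$ and $e^{x/2}\nu_f$. Hence $\psi_f$ is holomorphic and bounded by $1$ in the strip $|\operatorname{Im}t|<1/2$, and it is entire when $f$ is light-tailed.

A symmetric $f$ with finite Rényi divergences of all orders is light-tailed, and so is every $f_{a,b}$. This covers the Gaussian, discrete Gaussian and Laplace mechanisms, their symmetrized subsampled versions, and their compositions.

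**Proposition 3.2.** *For every trade-off function $f$, every $m\ge0$ and every $\varepsilon\in\mathbb R$,*
$$1-\delta_m^f(\varepsilon)=e^{\varepsilon/2}\int e^{-|x-\varepsilon|/2}\,\nu_f^{*m}(dx).\tag{3.1}$$
*The map $f\mapsto\nu_f$ is a bijection onto the measures with $\int e^{\pm x/2}d\nu\le1$, and $f$ is symmetric if and only if $\nu_f$ is even. In that case,*
$$1-\delta_m^f(\varepsilon)=e^{\varepsilon/2}\int_{\mathbb R}\psi_f(t)^m\,\frac{\cos\varepsilon t}{2\pi(t^2+1/4)}\,dt=e^{\varepsilon/2}\int_{[-1,1]}y^m\,\lambda_{f,\varepsilon}(dy).\tag{3.2}$$
*Here $\lambda_{f,\varepsilon}$ is the image under $\psi_f$ of the weight in the first integral. It is a signed measure of total variation at most $1$.*

Symmetry makes $\psi_f$ real on the real line, which is why $\lambda_{f,\varepsilon}$ lives on an interval.

### 3.1 Lattice mechanisms and periodized weights

Call a symmetric $f$ *degenerate* if $\psi_f$ is constant, that is, if $f=f_{0,b}$ for some $b$. Otherwise, its *span* $h_f$ is the largest $h>0$ such that $\nu_f$ is carried by $h\mathbb Z$, or $0$ if there is none.

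Put $\Lambda_h=(2\pi/h)\mathbb Z$ and $\Lambda_0=\{0\}$. On the real line, $\psi_f$ attains its maximum $\rho_f=\psi_f(0)$ exactly on $\Lambda_{h_f}$, and it is $\Lambda_{h_f}$-periodic. For $h,\varepsilon\ge0$ we therefore define
$$w_{h,\varepsilon}(t)=\sum_{\xi\in\Lambda_h}\frac{\cos\varepsilon(t+\xi)}{2\pi((t+\xi)^2+1/4)},\qquad W_{h,\varepsilon}(t)=\int_0^t w_{h,\varepsilon}(s)\,ds\quad(|\operatorname{Im}t|<1/2).$$

**Lemma 3.3.** *We have $w_{h,\varepsilon}=w_{h,0}N_{h,\varepsilon}$ for an even entire function $N_{h,\varepsilon}$, and the following hold.*

1. *$N_{h,\varepsilon}(iu)>0$ for real $u$, and $N_{h,\varepsilon}(i/2)=\cosh(\varepsilon/2)$. The function $w_{h,0}(iu)$ is positive for $|u|<1/2$ and negative for $u>1/2$.*
2. *The poles of $w_{h,\varepsilon}$ are $\pm i/2+\Lambda_h$. They are simple, with residues $\pm\cosh(\varepsilon/2)/(2\pi i)$.*
3. *If $\varepsilon>0$, then $\int_1^\infty|w_{h,\varepsilon}(iu)|\,du=\infty$.*
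4. *For $u>0$, the quantity $\frac{d}{du}\log N_{h,\varepsilon}(iu)$ is strictly increasing in $\varepsilon$.*

In particular $w_{h,\varepsilon}(0)>0$, so $W_{h,\varepsilon}$ is invertible near $0$.

## 4 Inverse Accounting

### 4.1 Extrapolating a finite plot

Let $B_m$ be a sum of $m$ independent uniform signs, and let $\mathsf T_k$ be the $k$-th Chebyshev polynomial. Define $b_0,\dots,b_n$ and the extrapolation $\widehat\delta_m$ by
$$\sum_{j=0}^n b_jy^j=\mathbb E\big[\mathsf T_{|B_m|}(y);\,|B_m|\le n\big],\qquad \widehat\delta_m=1-\sum_{j=0}^n b_j\big(1-\delta_j^f(\varepsilon)\big).$$
The coefficients depend only on $n$ and $m$, and $\delta_0^f(\varepsilon)=0$ for $\varepsilon\ge0$.

**Theorem 4.1.** *For every symmetric $f$, every $\varepsilon\ge0$ and all $n,m\ge1$,*
$$|\delta_m^f(\varepsilon)-\widehat\delta_m|\le 2\exp\Big(\frac\varepsilon2-\frac{n^2}{2m}\Big).$$
*If $g$ is also symmetric and $|\delta_j^f(\varepsilon)-\delta_j^g(\varepsilon)|\le\eta$ for $j\le n$, then*
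$$|\delta_m^f(\varepsilon)-\delta_m^g(\varepsilon)|\le4\exp\Big(\frac\varepsilon2-\frac{n^2}{2m}\Big)+(1+\sqrt2)^n\eta.\tag{4.1}$$

Take $f=f_{a,0}$, $g=\mathrm{Id}$ and $\varepsilon=na$, so that both plots begin with $n$ zeros. Then (4.1) gives $\delta_m^f(\varepsilon)\le\delta$ as soon as
$$\varepsilon\ge ma^2+a\sqrt{2m\log(4/\delta)}.$$
This is the advanced composition bound [8], with $4/\delta$ in place of $1/\delta$. Theorem 4.1 says that the same bound governs the difference between any two symmetric guarantees whose plots agree for $n$ steps.

The last term of (4.1) means that the full range $m\ll n^2$ calls for on the order of $n$ digits of precision. At lower precision, the theorem can be applied to $f^{\otimes k}$, which uses fewer and more widely spaced points.

Let $\Delta_{n,m}(\varepsilon)$ be the supremum of $|\delta_m^f(\varepsilon)-\delta_m^g(\varepsilon)|$ over symmetric $f,g$ whose plots at $\varepsilon$ have the same first $n$ values.

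**Theorem 4.2.** *Fix $\varepsilon>0$ and let $n\to\infty$.*

*(a) If $m/n\to\infty$ and $m/n^2\to0$, then $\log\Delta_{n,m}(\varepsilon)=-(1+o(1))\,n^2/(2m)$.*

*(b) If $\liminf m/n^2>0$, then $\liminf\Delta_{n,m}(\varepsilon)>0$. If $m/n^2\to\infty$, then $\Delta_{n,m}(\varepsilon)\to1$.*

### 4.2 Identifying the trade-off function

The following is our main result.

**Theorem 4.3.** *Let $f$ and $g$ be symmetric trade-off functions. Then $f=g$ in each of the following cases.*

*(a) They share the plots at two distinct values $\varepsilon,\varepsilon'\ge0$.*

*(b) They share the plot at one value $\varepsilon>0$, and $f$ is light-tailed.*

*(c) They share the plot at one value $\varepsilon\ge0$, and they either have the same span or are both light-tailed.*

In (b), nothing beyond symmetry is assumed about $g$. Part (a) holds on a compact class, which gives the following uniform statement.

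**Corollary 4.4.** *Fix distinct $\varepsilon,\varepsilon'\ge0$, and fix $L,\gamma>0$. There exist $n$ and $\eta>0$ with the following property for all symmetric $f,g$ and all $m\ge1$. If*
$$|\delta^f_{jm}(x)-\delta^g_{jm}(x)|\le\eta\qquad\text{for } 1\le j\le n\text{ and }x\in\{\varepsilon,\varepsilon'\},$$
*then $|\delta_m^f(x)-\delta_m^g(x)|\le\gamma$ for all $x\in[0,L]$.*

The proof of Theorem 4.3 has a local step and a global step.

A local maximum of $\psi_f$ at height $y$ contributes terms of order $y^mm^{-k-1/2}$ to (3.2). The highest peaks give the Edgeworth series of the tilted PLLRs. Without Cramér's condition, lower peaks can have heights accumulating at $\rho_f$, and together they can dominate the later terms of that series. However, each height also produces a singularity of $\lambda_{f,\varepsilon}$, and these singularities can be separated even when they are dense. This gives the local step.

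**Proposition 4.5.** *Let symmetric $f$ and $g$ share the plot at $\varepsilon\ge0$. If either is degenerate, then $f=g$. Otherwise there is a holomorphic germ $\tau$, not depending on $\varepsilon$, with $\tau(0)=0$ and $\tau'(0)>0$, such that near $0$*
$$\psi_f=\psi_g\circ\tau,\qquad W_{h_f,\varepsilon}=W_{h_g,\varepsilon}\circ\tau.$$

Thus a plot determines $f$ once the span is known. The global step shows that a change of span is incompatible with entire functions. It rests on uniformization and Picard's theorem.

**Lemma 4.6.** *Let $h_1,h_2,\varepsilon\ge0$. For $j=1,2$, let $F_j$ be an even, $\Lambda_{h_j}$-periodic entire function with $F_j'(i/2)\ne0$. Suppose that a holomorphic germ $\tau$ with $\tau(0)=0$ and $\tau'(0)>0$ satisfies $F_1=F_2\circ\tau$ and $W_{h_1,\varepsilon}=W_{h_2,\varepsilon}\circ\tau$. Then $\tau$ is the identity.*

### 4.3 Extension to asymmetric pairs and to fixed $\delta$

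Tight accounting for NoisySGD composes an asymmetric trade-off function and its inverse separately [19, Section 3]. Call $f=T(P,Q)$ *regular* if $P$ and $Q$ are mutually absolutely continuous and $Y$ satisfies Cramér's condition,
$$\limsup_{|t|\to\infty}|\mathbb Ee^{itY}|<1.$$
Subsampled Gaussian and Laplace mechanisms are regular, because their PLLRs have an absolutely continuous component. Let $\mathrm{He}_k$ denote the probabilists' Hermite polynomials.

**Theorem 4.7.** *Let $f$ and $g$ be regular, not necessarily symmetric. Then $f=g$ in each of the following cases.*

*(a) For each of two distinct real values of $\varepsilon$, we have $\delta_m^f(\varepsilon)=\delta_m^g(\varepsilon)$ for infinitely many $m$.*

*(b) Both satisfy $\mathbb Ee^{uY}<\infty$ for some $u>0$, and $\varepsilon_m^f(\delta)=\varepsilon_m^g(\delta)$ for infinitely many $m$, at one $\delta\in(0,1)$ such that $\Phi^{-1}(1-\delta)$ is not a zero of any $\mathrm{He}_k$.*

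By (3.1), $1-\delta_m^{f^{-1}}(\varepsilon)=e^\varepsilon(1-\delta_m^f(-\varepsilon))$. The plots of $f$ and $f^{-1}$ at a single $\varepsilon>0$ therefore supply the data in (a). Part (b) concerns plots of the kind drawn in [19], and it excludes only countably many $\delta$.

## 5 Counterexamples

**One plot at $\varepsilon=0$.** For $a>0$, let
$$f=f_{a,0}^{\otimes2},\qquad g=T\big(\mathrm{Exp}(1)\times\mathrm{Exp}(e^a),\ \mathrm{Exp}(e^a)\times\mathrm{Exp}(1)\big),$$
where the parameters are rates. Both are symmetric. The first is pure DP, while the second has unbounded privacy loss. Nevertheless $\delta_m^f(0)=\delta_m^g(0)$ for all $m$.

Indeed, the likelihood ratio test for $g^{\otimes m}$ asks which of two independent Poisson processes first reaches $m$ arrivals. This is the majority among the first $2m-1$ arrivals of their superposition. Each arrival comes from the faster process with probability $e^a/(1+e^a)$, independently, so it is a randomized response. The same majority test is optimal for $2m$ responses, since the last response can at most create a tie. Hence Theorem 4.3(b) fails at $\varepsilon=0$.

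**One plot at $\varepsilon>0$.** The tail condition in Theorem 4.3(b) cannot be dropped, nor weakened to one finite Rényi divergence.

**Proposition 5.1.** *For every $0\le\varepsilon<\log3$, there are distinct symmetric $f$ and $g$ with $\delta_m^f(\varepsilon)=\delta_m^g(\varepsilon)$ for all $m$. Both have a finite Rényi divergence of some order greater than one.*

**Extrapolation without symmetry.** Let $P=e^{-a}Q+(1-e^{-a})Q'$, with $Q'$ singular to $Q$. Then $\delta_m(\varepsilon)=(1-e^{\varepsilon-ma})_+$. For $a=\varepsilon/n$, this plot begins with $n$ zeros, like that of $\mathrm{Id}$, but equals $1-e^{-\varepsilon}$ at $m=2n$.

**Identification without symmetry.** For $\nu$ carried by $h\mathbb Z$, put $r=e^{-h/2}$ and $\Psi(z)=\sum_k\nu(\{-kh\})z^k$. For $0\le\varepsilon\le h$, expanding two geometric series turns (3.1) into
$$1-\delta_m(\varepsilon)=\frac1{2\pi i}\oint_{|z|=1}\Psi(z)^m\Big(\frac1{z-r}+\frac{e^\varepsilon}{1/r-z}\Big)dz.\tag{5.1}$$
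Consider the two choices
$$r=\tfrac12,\quad\Psi(z)=\tfrac12+\tfrac15(z+z^{-1}),$$
$$\tilde r=\tfrac23,\quad\tilde\Psi(z)=\Psi\Big(\frac{18z-7}{10}\Big)=\tfrac9{25}(1+z)+\frac2{18z-7}.$$
Both functions have nonnegative Laurent coefficients on the unit circle, and $\Psi(r^{\pm1})=\tilde\Psi(\tilde r^{\pm1})=1$. They therefore define trade-off functions, of which only the first is symmetric.

The map $z\mapsto(18z-7)/10$ sends $\tilde r^{\pm1}$ to $r^{\pm1}$. It sends the unit circle to a circle that encloses $0$ and $1/2$ but not $2$. So the two integrals (5.1) coincide, and the plots agree at *every* $\varepsilon\in[0,2\log(3/2)]$.

## 6 Discussion

A composition plot holds one privacy parameter fixed, yet for standard mechanisms it loses no information about the guarantee. In the symmetric case, ambiguity can arise only between different lattice spans, and a second plot always removes it.

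Several questions remain open. We do not know whether one plot at a sufficiently large $\varepsilon$ determines every symmetric $f$, since our counterexamples stop at $\log3$. Theorem 4.2 leaves the extrapolation range at $\varepsilon=0$ undecided. Theorem 4.7 omits the exceptional values of $\delta$, as well as non-lattice asymmetric pairs that violate Cramér's condition. Finally, Corollary 4.4 gives no values for $n$ and $\eta$. Explicit bounds would turn the comparison of plots into a quantitative certificate.

## References

1. M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
2. W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, L. Sankar and F. Wei. The saddle-point accountant for differential privacy. arXiv:2208.09595, 2022.
3. N. G. de Bruijn. *Asymptotic Methods in Analysis*. North-Holland, 1958.
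4. T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.
5. L. Chaumont and R. Doney. On distributions determined by their upward, space-time Wiener–Hopf factor. *J. Theoret. Probab.* 33, 1011–1033, 2020.
6. J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.
7. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
8. C. Dwork, G. N. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
9. S. Gopi, Y. T. Lee and L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.
10. P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
11. G. Kaissis, S. Kolek, B. Balle, J. Hayes and D. Rueckert. Beyond the calibration point: mechanism comparison in differential privacy. arXiv:2406.08918, 2024.
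12. M. Kwaśnicki. Random walks are determined by their trace on the positive half-line. *Ann. H. Lebesgue* 3, 1389–1397, 2020.
13. L. D. Landau and E. M. Lifshitz. *Mechanics*, 3rd ed. Pergamon, 1976.
14. G. Letac. Which functions preserve Cauchy laws? *Proc. Amer. Math. Soc.* 67, 1977.
15. D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.* 14, 1976.
16. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
17. T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.
18. E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.
19. H. Wang, S. Gao, H. Zhang, M. Shen, W. Su and J. Wu. Edgeworth Accountant: an analytical approach to differential privacy composition. arXiv:2206.04236, 2022.
20. H. Weyl. *The Concept of a Riemann Surface*, 3rd ed. Addison-Wesley, 1964.
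21. D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
22. Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

# Appendix

## A Proofs in Section 3

### A.1 Proof of Proposition 3.2

The supremum in Fact 1 equals $1-\int\min(q,e^\varepsilon p)$. The integrand vanishes where $pq=0$. Elsewhere it equals $e^{\varepsilon/2}\sqrt{pq}\,e^{-|x-\varepsilon|/2}$, with $x=\log(q/p)$. Since the pair $(P^m,Q^m)$ has midpoint measure $\nu_f^{*m}$, this proves (3.1).

The Fourier transform of $e^{-|x|/2}$ is $1/(t^2+1/4)$, which has no zeros. By (3.1) and Fact 1, $f$ and $\nu_f$ therefore determine each other. Moreover, $\int e^{x/2}d\nu_f=Q(p>0)\le1$ and $\int e^{-x/2}d\nu_f=P(q>0)\le1$.

Conversely, given $\nu$ satisfying these two bounds, take $P=e^{-x/2}\nu$ and $Q=e^{x/2}\nu$, and place their missing masses at $-\infty$ and $+\infty$ respectively. Exchanging $P$ and $Q$ reflects $\nu_f$, which gives the statement on symmetry.

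Finally, Laplace inversion gives
$$e^{-|x|/2}=\frac1{2\pi i}\int_{\operatorname{Re}s=u}\frac{e^{sx}}{1/4-s^2}\,ds,\qquad|u|<1/2.\tag{A.1}$$
Insert this into (3.1) with $u=0$ and apply Fubini's theorem. When $\psi_f$ is even the sine term vanishes, which leaves (3.2). The weight is bounded in absolute value by a Cauchy density. ∎

### A.2 Proof of Lemma 3.3

For $h=0$ we have $N_{0,\varepsilon}(t)=\cos\varepsilon t$, and all four statements are immediate. Let $h>0$. Choose the integer $\ell$ with $\ell h\le\varepsilon<(\ell+1)h$, and put
$$\alpha=\frac{\sinh(((\ell+1)h-\varepsilon)/2)}{\sinh(h/2)}>0,\qquad\beta=\frac{\sinh((\varepsilon-\ell h)/2)}{\sinh(h/2)}\ge0.$$
Every solution of $G''=G/4$ on $[\ell h,(\ell+1)h]$ satisfies $G(\varepsilon)=\alpha G(\ell h)+\beta G((\ell+1)h)$. This applies to $G(x)=\cosh(x/2)$, and to $G(x)=e^{-|kh-x|/2}$ for every integer $k$. By Poisson summation,
$$\sum_{\xi\in\Lambda_h}\frac{e^{-i\varepsilon(t+\xi)}}{2\pi((t+\xi)^2+1/4)}=\frac h{2\pi}\sum_ke^{-|kh-\varepsilon|/2}e^{-ikht}=\big(\alpha e^{-i\ell ht}+\beta e^{-i(\ell+1)ht}\big)w_{h,0}(t).\tag{A.2}$$
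Summing the series at $\varepsilon=0$, and taking real parts for real $t$, we obtain
$$w_{h,0}(t)=\frac h{2\pi}\,\frac{\sinh(h/2)}{\cosh(h/2)-\cos ht},\qquad N_{h,\varepsilon}(t)=\alpha\cos\ell ht+\beta\cos(\ell+1)ht.$$
Statements 1 and 2 follow from these formulas.

If $\varepsilon>0$, then $\ell\ge1$ or $\beta>0$. So $N_{h,\varepsilon}(iu)$ is at least a positive multiple of $\cosh hu$, and $|w_{h,\varepsilon}(iu)|$ is bounded away from zero on $[1,\infty)$. This proves statement 3.

The derivative in statement 4 is a weighted average of the strictly increasing function $x\mapsto x\tanh ux$ at the points $\ell h$ and $(\ell+1)h$. The weights are proportional to $\alpha\cosh\ell hu$ and $\beta\cosh(\ell+1)hu$. As $\varepsilon$ crosses $[\ell h,(\ell+1)h)$, the ratio $\beta/\alpha$ increases strictly from $0$ to $\infty$, and the claim follows. ∎

## B Proofs in Section 4

### B.1 Proofs of Theorems 4.1 and 4.2

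*Proof of Theorem 4.1.* For $y=\cos\theta$ we have $y^m=\mathbb E\cos(B_m\theta)=\mathbb E\,\mathsf T_{|B_m|}(y)$. Since $|\mathsf T_k|\le1$ on $[-1,1]$, Hoeffding's inequality gives
$$\sup_{|y|\le1}\Big|y^m-\sum_jb_jy^j\Big|\le\mathbb P(|B_m|>n)\le2e^{-n^2/(2m)}.$$
Integrating against $e^{\varepsilon/2}\lambda_{f,\varepsilon}$ proves the first claim.

By the recurrence $\mathsf T_{k+1}=2y\mathsf T_k-\mathsf T_{k-1}$, the absolute values of the coefficients of $\mathsf T_k$ sum to at most $(1+\sqrt2)^k$. Hence $\sum_j|b_j|\le(1+\sqrt2)^n$, and (4.1) follows from the triangle inequality. ∎

*Proof of Theorem 4.2.* The upper bound in (a) is (4.1). For the lower bounds, take $g=\mathrm{Id}$ and $f=f_{a,0}$ with $a=\varepsilon/n$. Both plots begin with $n$ zeros, so $\Delta_{n,m}(\varepsilon)\ge\delta_m^f(\varepsilon)$. The measure $\nu_f$ has mass $1/(2\cosh(a/2))$ at each of $\pm a$. Therefore
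$$\delta_m^f(\varepsilon)=\frac{e^{\varepsilon/2}\,\mathbb E\big[2\sinh\big(a(B_m-n)_+/2\big)\big]}{\cosh(a/2)^m}\ge\frac{\varepsilon\sqrt m}{n}\,e^{-m\varepsilon^2/(8n^2)}\,\mathbb P(B_m\ge n+\sqrt m).$$

Part (a) now follows from the moderate deviation estimate $\log\mathbb P(B_m\ge x\sqrt m)\sim-x^2/2$, valid when $x\to\infty$ and $x=o(\sqrt m)$ [16, Ch. VIII].

Suppose that $m\ge cn^2$ for a constant $c>0$. Since $\delta_m^f(\varepsilon)$ is nondecreasing in $m$, we may take $m=\lceil cn^2\rceil$. The lower bound then has a positive limit by the central limit theorem. Finally, (3.1) gives $1-\delta_m^f(\varepsilon)\le e^{\varepsilon/2}\cosh(a/2)^{-m}$, which tends to zero when $m/n^2\to\infty$. ∎

### B.2 Proof of Proposition 4.5

For nondegenerate symmetric $f$ we have $\psi_f''(0)<0$. So there is a unique holomorphic germ $\chi_f$ with
$$\psi_f(\chi_f(v))=\rho_f-v^2,\qquad\chi_f(0)=0,\qquad\chi_f'(0)>0,$$
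and it is odd. We need two lemmas. The first describes $\lambda_{f,\varepsilon}$ near $\rho_f$.

**Lemma B.1.** *Let $f$ be symmetric and nondegenerate. There is $v_0>0$ such that the following holds for all sufficiently small $\eta>0$. Let $(a_j)$ be the real critical points of $\psi_f$ with height $y_j=\psi_f(a_j)>\rho_f-\eta$. Then*
$$\lambda_{f,\varepsilon}((y,\infty))=\sum_j\sum_{k\ge0}c_{jk}(y_j-y)_+^{k+1/2}\qquad\text{for }y>\rho_f-\eta,$$
*where $\sum_j|c_{jk}|\le Cv_0^{-2k}$ for a constant $C$. For small $v$, the highest peaks satisfy*
$$\sum_{j:\,y_j=\rho_f}\ \sum_{k\ge0}c_{jk}v^{2k+1}=2W_{h_f,\varepsilon}(\chi_f(v)).$$

*Proof.* Drop the subscript $f$, and put $\kappa=-\psi''(0)$. For real $a$ and $|\operatorname{Im}t|\le1/4$, the Cauchy–Schwarz inequality gives
$$|\psi(a+t)-\psi(t)|^2\le\int|e^{iax}-1|^2d\nu\int e^{-2x\operatorname{Im}t}d\nu\le2(\rho-\psi(a)).\tag{B.1}$$
Choose $r\in(0,1/10)$ such that $|\psi''+\kappa|\le\kappa/8$ on the complex disk $|t|\le2r$. By (B.1) and Cauchy's estimates, if $\eta$ is small then every real $a$ with $\psi(a)>\rho-\eta$ satisfies
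$$|\psi'(a)|<\kappa r/2,\qquad|\psi''(a+t)+\kappa|\le\kappa/4\quad\text{for }|t|\le2r.$$
Thus $\psi$ is strictly concave on $[a-2r,a+2r]$ and has exactly one critical point there. That point is a maximum within distance $2r/3$ of $a$, so it is one of the $a_j$. In particular, the $a_j$ are more than $2r$ apart.

Write $y_j-\psi(a_j+t)=t^2q_j(t)$. Taylor's formula gives $|q_j-\kappa/2|\le\kappa/8$ on $|t|\le2r$. The function $t\sqrt{q_j(t)}$ has one simple zero in $|t|\le r$, and on $|t|=r$ its modulus exceeds $v_0:=r\sqrt\kappa/2$. By Rouché's theorem, for $|v|\le v_0$ the equation $t\sqrt{q_j(t)}=v$ has exactly one solution $\chi_j(v)$ in $|t|<r$. This solution is holomorphic in $v$, and it is real and increasing for real $v$.

Suppose also that $\eta<v_0^2$. For $y>\rho-\eta$, put $u_j=\sqrt{(y_j-y)_+}$. The set $\{\psi>y\}$ is then the disjoint union of the intervals $(a_j+\chi_j(-u_j),\,a_j+\chi_j(u_j))$. Hence
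$$\lambda_{f,\varepsilon}((y,\infty))=\sum_jV_j(u_j),\qquad V_j(v)=\int_{\chi_j(-v)}^{\chi_j(v)}w_{0,\varepsilon}(a_j+t)\,dt.$$
Each $V_j$ is odd and holomorphic on $|v|\le v_0$, where it is bounded by a fixed multiple of $1/(1+a_j^2)$. These bounds are summable because the $a_j$ are separated. Writing $V_j(v)=\sum_kc_{jk}v^{2k+1}$, Cauchy's estimates give the bound on the coefficients.

Finally, $y_j=\rho$ exactly when $a_j\in\Lambda_h$, and then $\chi_j=\chi_f$ by periodicity. Summing over these $j$ periodizes the weight, which proves the last claim. ∎

The second lemma separates the singularities.

**Lemma B.2.** *Let $(x_j)$ be countably many distinct points of $[0,\eta)$. Suppose that $\sum_j|c_{jk}|\le CR^{-k}$ with $R>\eta$, and that*
$$\sum_j\sum_{k\ge0}c_{jk}(x-x_j)_+^{k+1/2}=0\qquad\text{for all }x<\eta.$$
*Then every $c_{jk}$ is zero.*

*Proof.* Convolving with $x_+^{-1/2}$ gives
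$$\sum_{j,k}\beta_kc_{jk}(x-x_j)_+^{k+1}=0\qquad\text{for }x<\eta,$$
where $\beta_k=\int_0^1s^{k+1/2}(1-s)^{-1/2}ds\in(0,2)$. The series converges uniformly.

Suppose that $\ell$ is the least $k$ for which some $c_{jk}\ne0$. Differentiate $\ell+2$ times in the sense of distributions on $(-\infty,\eta)$. The terms with $k=\ell$ give a finite, purely atomic measure with mass $(\ell+1)!\,\beta_\ell c_{j\ell}$ at $x_j$. The remaining terms give a bounded function, since $\sum_k(k+1)^{\ell+2}(\eta/R)^k<\infty$. Their sum is zero, so the atomic measure vanishes. This contradicts the choice of $\ell$. ∎

*Proof of Proposition 4.5.* By (3.2), for some $m_0$ the measure $y^{m_0}(\lambda_{f,\varepsilon}-\lambda_{g,\varepsilon})$ annihilates all polynomials, and so it vanishes. Thus $\lambda_{f,\varepsilon}-\lambda_{g,\varepsilon}$ is carried by $\{0\}$. Both measures have total mass $e^{-\varepsilon/2}$, so they are equal.

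If $\psi_f$ is constant, then $\lambda_{f,\varepsilon}$ is a single atom at that constant. Otherwise it has no atoms, because the level sets of a nonconstant analytic function are countable. This settles the degenerate case.

Now let both be nondegenerate, and assume without loss of generality that $\rho_f\ge\rho_g$. Take $\eta$ small enough for Lemma B.1 to apply to both. Subtract the two expansions on $y>\rho_f-\eta$, merge peaks of equal height, and put $x=\rho_f-y$. By Lemma B.2, the merged coefficients at height $\rho_f$ all vanish.

If $\rho_f>\rho_g$, this says that $W_{h_f,\varepsilon}\circ\chi_f\equiv0$, which contradicts $w_{h_f,\varepsilon}(0)>0$. So $\rho_f=\rho_g$, and
$$W_{h_f,\varepsilon}\circ\chi_f=W_{h_g,\varepsilon}\circ\chi_g.$$
The germ $\tau=\chi_g\circ\chi_f^{-1}$ has all the required properties. ∎

### B.3 Proof of Lemma 4.6

Let $S_j=\mathbb C/\Lambda_{h_j}$. If $h_j=0$, this is the sphere with one puncture. If $h_j>0$, it is the sphere with two punctures, in the coordinate $e^{ih_jt}$.

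On $S_j$, the function $F_j$ is holomorphic, while the differential $\omega_j=w_{h_j,\varepsilon}\,dt$ and the function $J_j=F_j'/w_{h_j,\varepsilon}$ are meromorphic. The only poles of $\omega_j$ are $\pm i/2$. The hypotheses give $(F_1,J_1)=(F_2,J_2)\circ\tau$ near $0$.

*A common surface.* We use the classical Riemann surface of an analytic function [20, Ch. I]. At each point of $S_j$, the pair $(F_j,J_j)$ expresses $J_j$ as a convergent Puiseux series in $F_j$. The series obtained from a given one by analytic continuation over $\mathbb C$, with branch points and poles included, are the points of a connected Riemann surface. That surface carries the independent variable as a nonconstant holomorphic function $F$, and the dependent variable as a meromorphic function $J$.

The two pairs define the same series at $0$, hence the same surface $\mathcal R$. Sending each point of $S_j$ to its series gives holomorphic maps $\gamma_j:S_j\to\mathcal R$ with
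$$F_j=F\circ\gamma_j,\qquad J_j=J\circ\gamma_j,\qquad\gamma_1=\gamma_2\circ\tau\ \text{ near }0.$$
Consequently $\omega_j=\gamma_j^*\Omega$, where $\Omega=dF/J$.

The surface $\mathcal R$ is noncompact, because it carries $F$. It is not hyperbolic, because it receives a nonconstant map from $\mathbb C$. By uniformization, we may identify it with $\mathbb C$ or $\mathbb C\setminus\{0\}$.

*Each $\gamma_j$ is an isomorphism.* A pullback $\gamma_j^*\Omega$ has a pole at $t$ exactly when $\Omega$ has a pole at $\gamma_j(t)$, and the residue is multiplied by the local degree. So $p_\pm=\gamma_j(\pm i/2)$ are poles of $\Omega$. They are distinct, since the two residues of $\omega_j$ are nonzero and opposite. It follows that $\gamma_j^{-1}(p_\pm)=\{\pm i/2\}$. The local degree at $i/2$ is one, because $F_j'(i/2)\ne0$.

Near each puncture, $\gamma_j$ omits $p_+$, $p_-$ and $\infty$. By Picard's great theorem it has no essential singularity there, so it extends to a rational map of the sphere.

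No puncture is sent into $\mathcal R$. Otherwise $F_j$ would be bounded near that puncture, hence near every puncture by evenness, and so it would be constant. Therefore $p_+$ has exactly one preimage on the sphere, counted with multiplicity. Thus $\gamma_j$ has degree one, and it maps $S_j$ bijectively onto $\mathcal R$.

*Conclusion.* The isomorphism $\gamma_2^{-1}\circ\gamma_1:S_1\to S_2$ lifts to an automorphism of $\mathbb C$ that agrees with $\tau$ near $0$. So $\tau(t)=at$ with $a>0$. It carries the poles of $\omega_1$ to those of $\omega_2$, and these all have imaginary part $\pm1/2$. Hence $a=1$. ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

By Proposition 4.5, we may assume that $f$ and $g$ are nondegenerate. It suffices to show that $\tau$ is the identity, for then $\psi_f=\psi_g$ by analytic continuation, and so $f=g$.

*Proof of Theorem 4.3(c).* If $h_f=h_g$, then $\tau$ is the identity because $W_{h_f,\varepsilon}$ is invertible near $0$.

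If both are light-tailed, apply Lemma 4.6 to $F_1=\psi_f$ and $F_2=\psi_g$. Its derivative condition holds because $\psi(iu)=\int\cosh(ux)\,d\nu$ has a positive derivative at $u=1/2$. ∎

*Proof of Theorem 4.3(b).* By (c), it is enough to show that $g$ is light-tailed. For $|u|<1/2$, define
$$\zeta_h(u)=\exp\Big(-\frac{2\pi}{\cosh(\varepsilon/2)}\int_0^uw_{h,\varepsilon}(iv)\,dv\Big).$$
By Lemma 3.3(2),
$$\frac{2\pi}{\cosh(\varepsilon/2)}\,w_{h,\varepsilon}(iv)=\frac1{1/2-v}+e_h(v),$$
where $e_h$ is real-analytic on $(-1/2,\infty)$. So $\zeta_h(u)=(1-2u)\exp(-\int_0^ue_h)$ extends analytically to that interval, and $\zeta_h'(1/2)<0$.

For $u\ne1/2$, the numbers $\zeta_h(u)$ and $w_{h,\varepsilon}(iu)$ have the same sign by Lemma 3.3(1), so again $\zeta_h'(u)<0$. By Lemma 3.3(3), $\zeta_h(u)\to-\infty$ as $u\to\infty$. Thus, for every $h$, the function $\zeta_h$ is a real-analytic diffeomorphism from $[0,\infty)$ onto $(-\infty,1]$.

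Put $\sigma=\zeta_{h_f}^{-1}\circ\zeta_{h_g}$. For small $u\ge0$ we have $W_{h_f,\varepsilon}(i\sigma(u))=W_{h_g,\varepsilon}(iu)$. This means that $\tau(i\sigma(u))=iu$, and therefore
$$\int e^{ux}\,\nu_g(dx)=\psi_g(iu)=\psi_f(i\sigma(u)).$$
The right side is analytic on all of $[0,\infty)$, since $\psi_f$ is entire. By Landau's theorem, the Laplace transform of a positive measure is singular at any finite endpoint of its real interval of convergence [21, Ch. II, §5]. So the integral converges for all $u\ge0$, and by evenness for all real $u$. ∎

*Proof of Theorem 4.3(a).* Let $\varepsilon>\varepsilon'$. We build entire functions from the two weights. Put
$$U_h=\frac{W_{h,\varepsilon'}}{\cosh(\varepsilon'/2)}-\frac{W_{h,\varepsilon}}{\cosh(\varepsilon/2)},\qquad A=\frac2{1+e^{\varepsilon'}}-\frac2{1+e^\varepsilon}>0.$$
The poles of $U_h'$ cancel by Lemma 3.3(2), so $U_h$ extends to an odd entire function.

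For $h>0$, the integral of $w_{h,\varepsilon}$ over a period is $e^{-\varepsilon/2}$. Hence $U_h(t+2\pi/h)=U_h(t)+A$, with an increment that does not depend on $h$. For every $h\ge0$, the function
$$H_h=\cos(2\pi U_h/A)$$
is therefore even, entire and $\Lambda_h$-periodic. The same germ $\tau$ serves for both $\varepsilon$ and $\varepsilon'$, so $H_{h_f}=H_{h_g}\circ\tau$.

It remains to check that $H_h'(i/2)\ne0$. We have
$$U_h'(iu)=w_{h,0}(iu)\left[\frac{N_{h,\varepsilon'}(iu)}{N_{h,\varepsilon'}(i/2)}-\frac{N_{h,\varepsilon}(iu)}{N_{h,\varepsilon}(i/2)}\right].$$
By Lemma 3.3(4), the ratio $N_{h,\varepsilon}(iu)/N_{h,\varepsilon'}(iu)$ has a positive derivative for $u>0$. So the bracket is positive on $[0,1/2)$ and has a simple zero at $1/2$, where $w_{h,0}(iu)$ has a simple pole.

Thus $U_h'(iu)>0$ on $[0,1/2]$. In particular $U_h'(i/2)\ne0$, and $U_h(i/2)$ is a nonzero imaginary number. This gives $H_h'(i/2)\ne0$, and Lemma 4.6 applies. ∎

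*Proof of Corollary 4.4.* Replacing $f,g$ by $f^{\otimes m},g^{\otimes m}$, we may take $m=1$. Suppose that the claim fails for every $n$ with $\eta=1/n$, as witnessed by $f_n$, $g_n$ and $x_n\in[0,L]$.

The even measures with $\int\cosh(x/2)\,d\nu\le1$ form a bounded, tight and weakly closed set. So $\nu_{f_n}$, $\nu_{g_n}$ and $x_n$ converge along a subsequence. For each fixed power, the right side of (3.1) is jointly continuous in the measure and in $\varepsilon$. The limits are therefore distinct symmetric trade-off functions that share both plots. This contradicts Theorem 4.3(a). ∎

### B.5 Proof of Theorem 4.7

*Part (a).* For regular $f$, the function $M(s)=\int e^{sx}d\nu_f$ is strictly log-convex on $[-1/2,1/2]$ and equals $1$ at both ends. It attains its minimum $\rho$ at an interior point $u_0$.

For every $t_0>0$, we claim that $\sup_{|t|\ge t_0}|M(u_0+it)|<\rho$. Otherwise there are $|t_n|\ge t_0$ and real $\theta_n$ such that $e^{i(t_nx-\theta_n)}\to1$ in measure for $e^{u_0x}\nu_f$. The same then holds for the law of $Y$, which is an equivalent measure. This is impossible under Cramér's condition.

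Put $k_\varepsilon(s)=e^{-\varepsilon s}/(1/4-s^2)$. Define the real-analytic germ $s_f$ by $M(s_f(v))=\rho e^{v^2}$, $s_f(0)=u_0$ and $s_f'(0)>0$. Write $k_\varepsilon(s_f(v))s_f'(v)=\sum_jd_jv^j$, so that $d_0>0$.

By the claim, the part of the line $\operatorname{Re}s=u_0$ away from $u_0$ is exponentially negligible in the integral below. So (3.1), (A.1) and the saddle-point method [3, Ch. 5] give the full asymptotic expansion
$$e^{-\varepsilon/2}\big(1-\delta_m^f(\varepsilon)\big)=\frac1{2\pi i}\int_{\operatorname{Re}s=u_0}M(s)^mk_\varepsilon(s)\,ds\sim\frac{\rho^m}{2\pi}\sum_{j\ge0}\frac{(-1)^jd_{2j}\,\Gamma(j+1/2)}{m^{j+1/2}}.$$
Any infinite subsequence determines $\rho$ and all the $d_{2j}$. It therefore determines
$$\int_{s_f(-v)}^{s_f(v)}k_\varepsilon(s)\,ds=\sum_{j\ge0}\frac{2d_{2j}v^{2j+1}}{2j+1}.$$

For small $v>0$, the intervals $I_f=[s_f(-v),s_f(v)]$ and $I_g=[s_g(-v),s_g(v)]$ thus have equal mass under each of the positive weights $k_\varepsilon$ and $k_{\varepsilon'}$. Suppose that they differ. Then neither contains the other, so one of $I_f\setminus I_g$ and $I_g\setminus I_f$ lies entirely to the left of the other. These two sets have the same positive $k_\varepsilon$-mass. Since $k_{\varepsilon'}/k_\varepsilon$ is strictly monotone, their $k_{\varepsilon'}$-masses differ, a contradiction.

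So $s_f=s_g$. The two transforms $M$ then agree on an interval, hence on the whole strip, and $f=g$.

*Part (b).* Let $S_m$ be a sum of $m$ independent copies of $Y$, and let $\kappa_r$ be the cumulants of $Y$, so that $\kappa_1,\kappa_2>0$. For an independent standard exponential variable $E$,
$$\delta_m(\varepsilon)=\mathbb E(1-e^{\varepsilon-S_m})_+=\mathbb P(S_m>\varepsilon+E).$$
Put $z=\Phi^{-1}(1-\delta)$ and $\varepsilon_m=\varepsilon_m(\delta)$. For large $m$ we have $\delta_m(\varepsilon_m)=\delta$, and the central limit theorem gives
$$\varepsilon_m=m\kappa_1+(z+o(1))\sqrt{m\kappa_2}.$$
Since $z=\mathrm{He}_1(z)\ne0$, the first two cumulants agree for $f$ and $g$.

Suppose that the cumulants first differ at order $r\ge3$. Under Cramér's condition, the Edgeworth expansion of order $r-2$ holds with uniform error $o(m^{1-r/2})$ [16, Ch. VI]. The distribution functions of the two standardized sums therefore differ by
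$$-\frac{\kappa_r^f-\kappa_r^g}{r!\,\kappa_2^{r/2}}\,\mathrm{He}_{r-1}(x)\,\phi(x)\,m^{1-r/2}+o(m^{1-r/2}),$$
uniformly in $x$, where $\phi=\Phi'$.

Evaluate this at $x=(\varepsilon_m+E-m\kappa_1)/\sqrt{m\kappa_2}$, which tends to $z$, and average over $E$. Along the given subsequence the average is zero. Bounded convergence then yields $(\kappa_r^f-\kappa_r^g)\,\mathrm{He}_{r-1}(z)=0$, a contradiction.

So all cumulants agree. Since $\mathbb Ee^{-Y}=1$ and $\mathbb Ee^{uY}<\infty$, they determine the law of $Y$, and hence $f$. ∎

## C Proof of Proposition 5.1

Put $\theta=\tanh(\varepsilon/2)$. The condition $\varepsilon<\log3$ says that $\theta<1/2$, so we can choose $r\in(0,1)$ with
$$2\theta(1+r^2)<1-r^2.\tag{C.1}$$
Let $h=-2\log r$. Then (C.1) reads $\tanh(h/2)>2\theta$, so $h>\varepsilon$.

By (A.2), the $k$-th Fourier coefficient of $w_{h,\varepsilon}$ is $\frac h{2\pi}\cosh(\varepsilon/2)\,r^{|k|}$ for $k\ne0$, and $\frac h{2\pi}\cosh(\varepsilon/2)(1-\theta)$ for $k=0$. In the coordinate $z=e^{iht}$, this gives
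$$w_{h,\varepsilon}(t)\,dt=\frac{\cosh(\varepsilon/2)}{2\pi i}\,\Omega_r,\qquad\Omega_r=d\log\Big(z^{-\theta}\,\frac{z-r}{1-rz}\Big).$$
For an even measure $\nu$ on $h\mathbb Z$ with $\Psi(z)=\sum_k\nu(\{kh\})z^k$, formula (3.2) becomes
$$1-\delta_m(\varepsilon)=\frac{1+e^\varepsilon}{4\pi i}\oint_{|z|=1}\Psi^m\,\Omega_r.\tag{C.2}$$

*Changing the span.* For real $s$ near $r$, we seek a map $\tau_s(z)=ze^{v_s(z)}$ with $\tau_s^*\Omega_r=\Omega_s$. It suffices that $v=v_s(z)$ solve
$$G(v,z,s):=e^{-\theta v}(ze^v-r)(1-sz)-(z-s)(1-rze^v)=0.$$
We have $G(0,z,r)=0$, and
$$\partial_vG(0,z,r)=z\big[1-r^2-\theta\big(1+r^2-r(z+z^{-1})\big)\big].$$
On the annulus $r\le|z|\le1/r$ we have $|r(z+z^{-1})|\le1+r^2$, so this derivative is nonzero by (C.1). It remains nonzero on $K=\{b\le|z|\le1/b\}$ for some $b<r$.

By the implicit function theorem and compactness, for $s$ near $r$ there is a unique small solution $v_s$. It is holomorphic on a fixed neighborhood of $K$ and tends uniformly to zero as $s\to r$.

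The equation is invariant under conjugation and under $(v,z)\mapsto(-v,1/z)$. By uniqueness, $\tau_s$ commutes with conjugation and with inversion. Hence it maps the unit circle to itself with degree one. Setting $z=s$ in the equation shows that $\tau_s(s)=r$.

*Positivity.* Fix $a\in(b,r)$, and let
$$\Pi_a(z)=\frac{(1-a^2)z}{(z-a)(1-az)},$$
whose Laurent series on $a<|z|<1/a$ is $\sum_ka^{|k|}z^k$. Put $\Psi=C\,\Pi_a$, with $C>0$ chosen so that $\Psi(r)=1$. This defines a symmetric $f$ of span $h$.

The function $\Psi_s=\Psi\circ\tau_s$ is real on the real axis and invariant under inversion. By Rouché's theorem, its only poles in $K$ are simple ones at $a_s$ and $1/a_s$, where $a_s$ is real and tends to $a$. Matching the residue at $a_s$, and using the symmetry at $1/a_s$, we can write
$$\Psi_s=C_s\,\Pi_{a_s}+R_s,$$
where $C_s\to C$, the function $R_s$ is holomorphic on $K$, and $R_s\to0$ uniformly on $\partial K$.

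By Cauchy's estimates, the $k$-th Laurent coefficient of $\Psi_s$ on the unit circle is $C_sa_s^{|k|}+o(1)\,b^{|k|}$, uniformly in $k$. For $s\ne r$ close enough to $r$, all these coefficients are positive and $b<a_s<s$. Moreover $\Psi_s(s)=\Psi(r)=1$. So $\Psi_s$ defines a symmetric $g$ of span $-2\log s$, which exceeds $\varepsilon$ and differs from $h$.

Finally,
$$\oint_{|z|=1}\Psi_s^m\,\Omega_s=\oint_{|z|=1}\tau_s^*(\Psi^m\Omega_r)=\oint_{|z|=1}\Psi^m\,\Omega_r.$$
By (C.2), $f$ and $g$ have the same plot at $\varepsilon$. Since $a<r$ and $a_s<s$, each has a finite Rényi divergence of some order greater than one. ∎
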